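# A SHARP BOUND ON THE EXCEPTIONAL PARAMETERS OF REGULARIZED TOTAL LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A total least squares problem with an active constraint $\|Lx\|\le\delta$ can be solved by locating the root of a scalar function $g$ derived from the smallest eigenvalue of a symmetric pencil. Under two standard solvability conditions, Lampe and Voss [Electron. Trans. Numer. Anal., 31 (2008), pp. 12–24] proved that $g$ has at most one root, that the root exists if $L=I$, and that it can be missing otherwise. Under the same conditions we determine, for every $L$, how often it can be missing. The values of $\delta$ without a root are exactly those with more than one solution. They form a set with at most $d(L)=\sum_{i<j}n_in_j$ connected components, where the $n_i$ are the multiplicities of the eigenvalues of $L^TL$. For generic data the components are points. For every $L$ with $d(L)>0$ there is a nonempty open set of data with exactly $d(L)$ such points, at each of which the solution is discontinuous in $\delta$.

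**Key words.** Total least squares, regularization, hard case, symmetric pencil, regularization path.

**AMS subject classifications.** 15A18, 15A22, 65F20, 65F22.

## 1. Introduction.

Consider a linear model

$$Ax\approx b,\qquad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m,\ m\ge n,$$

in which $A$ as well as $b$ is subject to errors. Total least squares (TLS) looks for the smallest correction of the data that makes the system consistent. For ill-conditioned data its solution $x_{TLS}$ is of little use, and Golub, Hansen and O'Leary [4] studied the regularized total least squares (RTLS) problem

$$\|[\Delta A,\Delta b]\|_F^2=\min!\quad\text{subject to } (A+\Delta A)x=b+\Delta b,\ \ \|Lx\|\le\delta, \tag{1.1}$$

where $0\ne L\in\mathbb R^{k\times n}$ and $0<\delta<\|Lx_{TLS}\|$.

For one fixed $\delta$ this problem is well understood. Sima, Van Huffel and Golub [14] reduced it to a sequence of quadratic eigenproblems, and Beck, Ben-Tal and Teboulle [1] computed a global minimizer from a sequence of convex problems. Beck and Teboulle obtained an exact semidefinite relaxation and a superlinearly convergent method [2], as well as attainment conditions for more general problems [3]. Renaut and Guo [12] work with the pencil

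$$B_\delta(\theta)=M+\theta N_\delta,\qquad M=[A,b]^T[A,b],\qquad N_\delta=\begin{bmatrix}L^TL&0\\0&-\delta^2\end{bmatrix}.$$

They adjust $\theta$ until the eigenvector of the smallest eigenvalue meets the constraint, which is a scalar equation $g_\delta(\theta)=0$.

Lampe and Voss [7] showed that $g_\delta$ is nonincreasing and has at most one root, but that it may be discontinuous. They proved that the root exists for $L=I$, and they gave an example with $L\ne I$ in which $g_\delta$ jumps over zero. This is the counterpart of the hard case of trust region problems [10]. Since $\delta$ is usually selected by solving (1.1) for a whole range of values [8], one would like to know for how many of them the root can be lost. We are not aware of an earlier bound for general $L$.

In this paper we give the exact answer. Let $s_1,\dots,s_r$ be the distinct eigenvalues of $L^TL$, let $n_1\ge\dots\ge n_r$ be their multiplicities, and put

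$$d(L):=\sum_{i<j}n_in_j=\binom n2-\sum_{i=1}^r\binom{n_i}2. \tag{1.2}$$

Under the solvability conditions of [7], the set of $\delta$ without a root has at most $d(L)$ connected components, and this number is attained for every $L$. The existence theorem of [7] corresponds to $d(I)=0$. For a matrix with $k$ orthonormal rows $d(L)=k(n-k)$, and for the first difference matrix $d(L)=n(n-1)/2$.

The number $n(n-1)/2$ is familiar as a count over the complex field. It is the generic number of eigenvalues of an $(n-1)\times n$ two-parameter pencil [13], and the generic degree of a Krylov determinant that occurs in the separation of variables for integrable systems; cf. [15]. It is also the number of contact points of a symmetric determinantal curve with the curve of a principal minor. Kummer, Naldi and Plaumann [6] study how many such points can be real for a given curve.

We use this degree count, but two further arguments are needed. First, for degenerate data the determinant vanishes identically and whole intervals of $\delta$ may be without a root, so these intervals have to be counted. Secondly, sharpness requires all points to be real and to lie on the *smallest* eigenvalue curve, for a prescribed $L^TL$ with arbitrary multiplicities.

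Section 2 contains the upper bound and further properties of $g_\delta$. Sharpness is proved in Section 3, and Section 4 gives two examples in exact arithmetic. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_{\min}(C)^2:=\lambda_{\min}(C^TC)$, and analytic means real analytic.

## 2. Regularized Total Least Squares.

We use the following equivalent form of (1.1); see [1]:

$$\phi(x):=\frac{\|Ax-b\|^2}{1+\|x\|^2}=\min!\quad\text{subject to }\|Lx\|\le\delta. \tag{2.1}$$

Let the columns of $F$ be an orthonormal basis of the null space $\mathcal N(L)$. As in [7], we assume in this section that

$$\sigma_{\min}([A,b])<\sigma_{\min}(A), \tag{A1}$$

$$\sigma_{\min}([AF,b])<\sigma_{\min}(AF). \tag{A2}$$

If $\mathcal N(L)=\{0\}$, we read $[AF,b]=b$ and $\sigma_{\min}(AF)=\infty$. By (A1) the smallest eigenvalue of $M$ is simple, with eigenvector $(x_{TLS}^T,-1)^T$. Put $\delta_{\max}:=\|Lx_{TLS}\|$.

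Let $f_\delta(\theta)$ be the smallest eigenvalue of $B_\delta(\theta)$, let $\mathcal E_\delta(\theta)$ be its eigenspace, and let

$$g_\delta(\theta):=\min\{y^TN_\delta y:\ y\in\mathcal E_\delta(\theta),\ \|y\|=1\},\qquad\theta\ge0.$$

Our starting point is [7, Theorem 2.5].

**THEOREM 2.1** (Lampe and Voss). *Assume (A1), (A2) and $0<\delta<\delta_{\max}$. Then $g_\delta$ is nonincreasing, $g_\delta(0)>0$, and $g_\delta(\theta)\to-\delta^2$ as $\theta\to\infty$. It is continuous wherever $f_\delta(\theta)$ is simple, and it has at most one root. At a root, every minimizing vector $y$ has a nonzero last component.*

By Rellich's theorem, the eigenvalues and eigenprojectors of a symmetric pencil can be chosen analytic on $\mathbb R$. Together with first order perturbation theory [5, Chapter II], this gives two standard facts. The function $g_\delta$ is the right derivative of the concave function $f_\delta$, and hence it is right continuous. The left limit $g_\delta(\theta-)$ is the *maximum* of $y^TN_\delta y$ over the unit vectors of $\mathcal E_\delta(\theta)$. For $0<\delta<\delta_{\max}$ we may therefore define

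$$\hat\theta=\hat\theta(\delta):=\min\{\theta\ge0:\ g_\delta(\theta)\le0\}>0 .$$

**DEFINITION 2.2.** *A parameter $\delta\in(0,\delta_{\max})$ is exceptional if $g_\delta$ has no root. The set of exceptional parameters is denoted by $\mathcal D$.*

To describe $\mathcal D$, put

$$S=L^TL,\qquad c=A^Tb,\qquad\beta=b^Tb,\qquad H(\theta)=A^TA+\theta S .$$

Let $\mu(\theta)$ be the smallest eigenvalue of $H(\theta)$ and $\mathcal V(\theta)$ its eigenspace. The function $\mu$ is nondecreasing and tends to $\mu_\infty:=\sigma_{\min}(AF)^2$. Indeed $\mu\le\mu_\infty$, and if $\mu$ is bounded, then every limit point of its unit eigenvectors as $\theta\to\infty$ lies in $\mathcal N(L)$. Restricting the Rayleigh quotient of $B_\delta(\theta)$ to $\mathcal N(L)\times\mathbb R$ and using (A2), we obtain

$$f_\delta(\theta)\le\sigma_{\min}([AF,b])^2<\mu_\infty\qquad(\theta\ge0,\ \delta>0). \tag{2.2}$$

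Let $\Theta:=\{\theta>0:\ c\perp\mathcal V(\theta)\}$, and define

$$z(\theta)=(H(\theta)-\mu(\theta)I)^\dagger c,\qquad \psi(\theta)=\beta-\mu(\theta)-c^Tz(\theta),\qquad \omega(\theta)=\min_{v\in\mathcal V(\theta)}\|L(z(\theta)+v)\|^2 .$$

Finally, let $\Theta^*:=\{\theta\in\Theta:\ \psi(\theta)>\theta\,\omega(\theta)\}$. None of these objects depends on $\delta$.

**LEMMA 2.3.** *Assume (A1) and (A2).*

*(a) Let $\theta,\delta>0$. Then $f_\delta(\theta)\le\mu(\theta)$. If the inequality is strict, $f_\delta(\theta)$ is simple and its eigenvector has a nonzero last component. Equality holds if and only if $\theta\in\Theta$ and $\theta\delta^2\le\psi(\theta)$. In that case $L$ is injective on $\mathcal V(\theta)$, and*

$$\mathcal E_\delta(\theta)=\begin{cases}\mathcal V(\theta)\times\{0\},&\theta\delta^2<\psi(\theta),\\ (\mathcal V(\theta)\times\{0\})\oplus\operatorname{span}\{(z(\theta)^T,-1)^T\},&\theta\delta^2=\psi(\theta).\end{cases}$$

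*(b) The map $\theta\mapsto\sqrt{\psi(\theta)/\theta}$ is a bijection of $\Theta^*$ onto $\mathcal D$, with inverse $\hat\theta$.*

*(c) $\Theta^*$ is contained in a compact subset of $(0,\infty)$.*

*Proof.* (a): The minimum of the Rayleigh quotient of $B_\delta(\theta)$ on $\mathbb R^n\times\{0\}$ is $\mu$, which gives the first two claims. Equality means that $B_\delta(\theta)-\mu I$ is positive semidefinite. This forces $\mathcal V\times\{0\}$ into its kernel, and so $\theta\in\Theta$. For $\theta\in\Theta$ and $y=(x^T,\alpha)^T$,

$$y^T(B_\delta(\theta)-\mu I)y=(x+\alpha z)^T(H-\mu I)(x+\alpha z)+\alpha^2(\psi-\theta\delta^2).$$

This yields the criterion and the eigenspace. A nonzero vector in $\mathcal V\cap\mathcal N(L)$ would give $f_\delta(\theta)=\mu\ge\mu_\infty$, contrary to (2.2).

(b): If $\delta\in\mathcal D$, then $g_\delta(\hat\theta)<0\le g_\delta(\hat\theta-)$. Thus $f_\delta(\hat\theta)$ is multiple, and $N_\delta$ takes a negative value on $\mathcal E_\delta(\hat\theta)$. By (a), $\hat\theta\in\Theta$ and $\omega(\hat\theta)<\delta^2=\psi(\hat\theta)/\hat\theta$.

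Conversely, let $\theta\in\Theta^*$ and $\delta^2=\psi(\theta)/\theta$. By (a), $g_\delta(\theta)<0\le g_\delta(\theta-)$. Moreover $f_\delta(\theta)=\mu(\theta)\ge\mu(0)>f_\delta(0)$. Concavity gives $g_\delta(0)>0$, which means $\delta<\delta_{\max}$. A root $\theta'$ would be smaller than $\theta$, and $g_\delta$ would vanish on $[\theta',\theta)$, contrary to Theorem 2.1. Hence $\delta\in\mathcal D$ and $\theta=\hat\theta(\delta)$.

(c): For $\theta\in\Theta^*$ and the corresponding $\delta$,

$$\mu(0)\le\mu(\theta)=f_\delta(\theta)\le\lambda_{\min}(M)+\theta\|S\| .$$

By (A1) this bounds $\theta$ away from zero. An upper bound follows from (2.2) and $\mu(\theta)\to\mu_\infty$. ☐

The strongest conclusions hold under the additional condition

$$\det[c,\ (A^TA)c,\ \dots,\ (A^TA)^{n-1}c]\ne0. \tag{A3}$$

It says that no eigenvector of $A^TA$ is orthogonal to $c$, and it implies (A1). It holds for almost all data, and for the core problems of Paige and Strakoš [11].

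**THEOREM 2.4.** *Assume (A1) and (A2), and let $\delta$ range over $(0,\delta_{\max})$. Then:*

*(i) $\mathcal D$ has at most $d(L)$ connected components;*

*(ii) for $\delta\notin\mathcal D$, problem (2.1) has exactly one solution $x_\delta$; for $\delta\in\mathcal D$, its solutions form an ellipsoid of dimension $\ell_\delta-1$, where $\ell_\delta=\dim\mathcal V(\hat\theta(\delta))$ (two points if $\ell_\delta=1$);*

*(iii) $g_\delta$ is analytic and strictly decreasing on $(\hat\theta(\delta),\infty)$.*

*If (A3) holds as well, then:*

*(iv) $\mathcal D$ is finite, and $\sum_{\delta\in\mathcal D}\ell_\delta(\ell_\delta+1)/2\le d(L)$;*

*(v) $g_\delta$ is strictly decreasing on $[0,\infty)$, and it is analytic outside a set of at most $d(L)$ points which does not depend on $\delta$;*

*(vi) apart from at most $d(L)$ values of $\delta$, the function $g_\delta$ has a simple root and $x_\delta$ is analytic in $\delta$.*

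*Proof.* (i): We proceed in four steps.

*Step 1: Eigenvalue branches.* Write $H(\theta)=\sum_j\nu_j(\theta)\Pi_j(\theta)$ on $\mathbb R$, with pairwise different analytic functions $\nu_j$ and analytic, mutually orthogonal projectors $\Pi_j$ that sum to $I$. By Weyl's inequality each branch satisfies $\nu_j(\theta)=s_i\theta+O(1)$ as $\theta\to\infty$, for some $i$. We call $s_i$ its slope. At most $n_i$ branches have slope $s_i$, so at most $d(L)$ pairs of branches have different slopes.

Number the branches so that $c_j(\theta):=\Pi_j(\theta)c$ is not identically zero exactly for $j\le\rho$. Consider the rational function

$$h(\theta,\lambda):=c^T(H(\theta)-\lambda I)^{-1}c=\sum_{j\le\rho}\frac{\|c_j(\theta)\|^2}{\nu_j(\theta)-\lambda},$$

and write it as a quotient of coprime polynomials in $\mathbb R[\theta,\lambda]$. The denominator $p$ divides $\det(H(\theta)-\lambda I)$, so its leading coefficient in $\lambda$ is constant. For $\theta$ outside a discrete set, numerator and denominator remain coprime in $\lambda$, the $\nu_j(\theta)$ are distinct, and $c_j(\theta)\ne0$ for $j\le\rho$. Comparing poles we find, after normalization,

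$$p(\theta,\lambda)=\prod_{j\le\rho}(\nu_j(\theta)-\lambda).$$

Let $d_p$ be the number of pairs with different slopes among $\nu_1,\dots,\nu_\rho$. By Vandermonde's formula,

$$\Gamma(\theta):=\det\big(c^TH(\theta)^{i+l}c\big)_{i,l=0}^{\rho-1}=\prod_{j\le\rho}\|c_j(\theta)\|^2\prod_{i<j\le\rho}(\nu_i(\theta)-\nu_j(\theta))^2. \tag{2.3}$$

This is a nonzero polynomial of growth $O(\theta^{2d_p})$, hence of degree at most $2d_p$. Let $Z$ be the set of real $\theta$ with $c_j(\theta)=0$ for some $j\le\rho$. Each point of $Z$ is at least a double zero of $\Gamma$, so

$$|Z|\le d_p. \tag{2.4}$$

*Step 2: A polynomial inequality for $\Theta^*$.* Define the polynomial

$$G:=p^2\,(\lambda-\beta+h-\theta\,\partial_\theta h).$$

Put $u:=\sum_{j\le\rho}c_j\prod_{i\le\rho,\,i\ne j}(\nu_i-\lambda)$, which equals $p\,(H-\lambda I)^{-1}c$ off the spectrum. Since $-\partial_\theta h=\|L(H-\lambda I)^{-1}c\|^2$, continuity gives

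$$G=(\lambda-\beta)p^2+p\,c^Tu+\theta\|Lu\|^2\qquad\text{on }\mathbb R^2. \tag{2.5}$$

We claim that the open set $U:=\{\theta>0:\ G(\theta,\mu(\theta))<0\}$ satisfies

$$U\subset\Theta^*\subset U\cup Z. \tag{2.6}$$

Let $\theta>0$, and suppose first that $p(\theta,\mu(\theta))=0$. Then $\theta\notin U$ by (2.5). Also $\mu(\theta)=\nu_j(\theta)$ for some $j\le\rho$, so $\theta\in\Theta$ implies $\theta\in Z$.

Suppose now that $p(\theta,\mu(\theta))\ne0$. Then $\mathcal V(\theta)$ is a sum of ranges of projectors $\Pi_j(\theta)$ with $j>\rho$. Hence $\theta\in\Theta$, and $u=pz$ at $(\theta,\mu(\theta))$. A vector $v$ in one of these ranges extends to $v(t)=\Pi_j(t)v$, with $c^Tv(t)\equiv0$. Differentiating $(H(t)-\nu_j(t)I)v(t)=0$ at $t=\theta$ and multiplying by $z^T$ gives

$$z^TSv=\nu_j'\,z^Tv-c^Tv'=0 .$$

Thus $Lz\perp L\mathcal V(\theta)$, so $\omega=\|Lz\|^2$, and (2.5) becomes $G=p^2(\theta\omega-\psi)$. Therefore $\theta\in U$ if and only if $\theta\in\Theta^*$. This proves (2.6). It also shows that $z=u/p$ and $\psi$ are continuous on $U$.

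*Step 3: A resultant.* If $U=\emptyset$, then (i) follows from (2.4), (2.6) and Lemma 2.3(b). Otherwise let $q$ be the product of the distinct irreducible factors of $\det(H(\theta)-\lambda I)$ that divide neither $p$ nor $G$. For $\theta\in U$ the determinant vanishes at $(\theta,\mu(\theta))$, whereas $p$ and $G$ do not. Hence

$$q(\theta,\mu(\theta))=0\qquad(\theta\in U). \tag{2.7}$$

Factoring over the quotient field of the analytic functions on $\mathbb R$, and normalizing, we have $q=\prod_{j\in\mathcal J}(\nu_j-\lambda)$. The index set $\mathcal J$ is disjoint from $\{1,\dots,\rho\}$ because $p$ and $q$ are coprime.

Suppose that all branches in $\mathcal J$ have the same slope $s$. The coefficients of $q(\theta,\lambda+s\theta)$ with respect to $\lambda$ are then polynomials in $\theta$ that stay bounded as $\theta\to\infty$, so they are constant. The branches are thus parallel lines, and only the lowest can equal $\mu$. In this case we replace $q$ by that linear factor, which preserves (2.7).

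Let $d_q$ be the number of pairs with different slopes within $\mathcal J$. Now either $|\mathcal J|=1$ or at least two slopes occur, and in both cases

$$|\mathcal J|\le d_q+1 .$$

Put $G_j(\theta):=G(\theta,\nu_j(\theta))$ and $R:=\prod_{j\in\mathcal J}G_j$. Up to sign, $R$ is the resultant with respect to $\lambda$ of the coprime polynomials $q$ and $G$. It is therefore a nonzero polynomial in $\theta$.

For $j\in\mathcal J$ let $\kappa_j$ be the number of branches among $\nu_1,\dots,\nu_\rho$ whose slope differs from that of $\nu_j$, and let $d_{pq}=\sum_{j\in\mathcal J}\kappa_j$. Since $\|c_i\|\le\|c\|$, both $p$ and $u$ are $O(\theta^{\kappa_j})$ along $\lambda=\nu_j(\theta)$. By (2.5), $G_j=O(\theta^{2\kappa_j+1})$, and so

$$\deg R\le2d_{pq}+|\mathcal J|\le2d_{pq}+d_q+1. \tag{2.8}$$

*Step 4: Counting intervals.* By (2.6) and Lemma 2.3(c), both endpoints of each component of $U$ lie in $(0,\infty)$. At such an endpoint $\theta_0$ we have $G(\theta_0,\mu(\theta_0))=0$. By (2.7) and analyticity, $\mu$ coincides with a single $\nu_j$, $j\in\mathcal J$, on a one-sided neighborhood of $\theta_0$ inside the component. Then $G_j(\theta_0)=0$, and we assign the pair $(\theta_0,j)$ to this end of the component.

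A pair is assigned at most twice. If it is assigned twice, $G_j$ is negative on both sides of $\theta_0$, so its zero there is at least double. Consequently $K$ components of $U$ produce at least $2K$ zeros of $R$, counted with multiplicity. By (2.8),

$$K\le d_{pq}+\lfloor(d_q+1)/2\rfloor\le d_{pq}+d_q .$$

The map of Lemma 2.3(b) is continuous on $U$, so it takes each component to an interval. By (2.4) and (2.6), $\mathcal D$ has at most $d_p+d_{pq}+d_q$ components. The three terms count disjoint sets of pairs of branches with different slopes, so their sum is at most $d(L)$.

(ii): For $\theta>0$, a feasible $x$, and $y=(x^T,-1)^T$,

$$\phi(x)\ge\frac{y^TB_\delta(\theta)y}{y^Ty}\ge f_\delta(\theta). \tag{2.9}$$

Equality holds throughout if and only if $\|Lx\|=\delta$ and $y\in\mathcal E_\delta(\theta)$. If such vectors $x$ exist, they are therefore precisely the solutions of (2.1).

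Take $\theta=\hat\theta$. If $f_\delta(\hat\theta)<\mu(\hat\theta)$, the eigenvalue is simple, $\hat\theta$ is a root, and there is exactly one such $x$. Otherwise Lemma 2.3(a) describes the eigenspace. Its first case would give $g_\delta(\hat\theta)=0$ with a minimizer whose last component vanishes, which Theorem 2.1 excludes. Thus

$$f_\delta(\hat\theta)=\mu(\hat\theta)\quad\Longrightarrow\quad\hat\theta\in\Theta\ \text{ and }\ \delta^2=\psi(\hat\theta)/\hat\theta, \tag{2.10}$$

and the vectors in question are the $x\in z+\mathcal V$ with $\|Lx\|=\delta$. Here $L$ is injective on $\mathcal V$. If $\delta\notin\mathcal D$, then $\omega=\delta^2$ by Theorem 2.1, and there is one such vector. If $\delta\in\mathcal D$, then $\omega<\delta^2$, and they form an ellipsoid of dimension $\ell_\delta-1$.

(iii): For $\theta>\hat\theta$ we have $g_\delta(\theta-)<0$, so $\mathcal E_\delta(\theta)$ contains no nonzero vector with last component zero. Hence $f_\delta(\theta)$ is simple and $g_\delta$ is analytic there.

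Suppose that $g_\delta$ is constant on some open interval, so that $f_\delta$ is affine on it. Take a unit vector $y\in\mathcal E_\delta(\theta_0)$ at a point of the interval. The affine function $y^TB_\delta(\theta)y\ge f_\delta(\theta)$ touches $f_\delta$ at $\theta_0$, so the two agree on the interval. Then $y$ is a common eigenvector of $M$ and $N_\delta$.

The case $y=\pm e_{n+1}$ would give $c=0$ and $\delta_{\max}=0$. Hence $y=(v^T,0)^T$, where $v$ is an eigenvector of $A^TA$ orthogonal to $c$, and $g_\delta\ge0$ on the interval. This is impossible in $(\hat\theta,\infty)$, and under (A3) it is impossible anywhere.

(iv): Under (A3) we have $\rho=n$, so every $\Pi_j$ has rank one. Let $\theta\in\Theta$ and $\ell=\dim\mathcal V(\theta)$. Then $\ell$ branches pass through $(\theta,\mu(\theta))$, and their vectors $c_j(\theta)$ vanish. By (2.3), $\Gamma$ has a zero of order at least $2\ell+\ell(\ell-1)=\ell(\ell+1)$. Since $\deg\Gamma\le2d(L)$, the claim follows from Lemma 2.3(b). We also obtain $|\Theta|\le d(L)$.

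(v): Strict monotonicity was shown in (iii). Outside $\Theta$ the eigenvalue $f_\delta(\theta)$ is simple, by Lemma 2.3(a) and (A1), so $g_\delta$ is analytic there.

(vi): Exclude the at most $d(L)$ values with $\delta^2=\psi(\theta)/\theta$ for some $\theta\in\Theta$. For every other $\delta$, (2.10) shows that $f_\delta(\hat\theta)$ is simple, so $\hat\theta$ is a root. With the unit eigenvector $y$,

$$g_\delta'(\hat\theta)=-2\,(N_\delta y)^T\big(B_\delta(\hat\theta)-f_\delta(\hat\theta)I\big)^\dagger N_\delta y .$$

The vector $N_\delta y$ is orthogonal to $y$ and has a nonzero last component, so this derivative is negative. The implicit function theorem shows that $\hat\theta(\delta)$ and $x_\delta$ are analytic. ☐

**REMARK 2.5.** For $L=I$, part (i) gives $\mathcal D=\emptyset$, the existence result obtained in [7] from Theorem 2.6 of that paper. That a jump below zero produces several solutions was observed in [7, Remarks 2.7 and 2.9].

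## 3. Sharpness of the bound.

By Lemma 2.3 we need a pencil $P+tS$, with $S$ prescribed, whose lowest eigenvector becomes orthogonal to a fixed vector $d(L)$ times. If $X+X^T=-S$, then

$$Q_X(t):=(X-tI)^T(X-tI)=X^TX+tS+t^2I. \tag{3.1}$$

So the lowest eigenvector of $X^TX+tS$ is a right singular vector of $X-tI$. We enlarge $X$ by one row and column at a time, and we gain new orthogonality points by exchanging left and right singular vectors.

### 3.1. Pencils with many nodes.

Let $Q(t)$ be a real symmetric matrix polynomial. We call $t_0\in\mathbb R$ a *node* of $Q$ if $\lambda_{\min}(Q(t_0))$ is simple and the last component of the corresponding analytic unit eigenvector changes sign at $t_0$.

Nodes are stable: after a sufficiently small symmetric perturbation of the coefficients, there is a node in any given neighborhood of $t_0$. Indeed, the perturbed component is analytic and takes opposite signs at two nearby points, so it has a zero of odd order between them.

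**LEMMA 3.1.** *Let*

$$\tilde Q(t)=\begin{bmatrix}Q(t)&w(t)\\w(t)^T&\pi(t)\end{bmatrix}$$

*be a symmetric matrix polynomial. Suppose that $\lambda_{\min}(Q(t_0))$ is simple, with analytic unit eigenvector $v(t)$, and is less than the second smallest eigenvalue of $\tilde Q(t_0)$. If $w^Tv$ changes sign at $t_0$, then $t_0$ is a node of $\tilde Q$.*

*Proof.* The vector $(v(t_0)^T,0)^T$ is an eigenvector of $\tilde Q(t_0)$ with eigenvalue $\lambda_{\min}(Q(t_0))$. By assumption this eigenvalue is the smallest one and is simple. Continue it analytically to $\tilde\lambda(t)$, with unit eigenvector $((\alpha v+v_\perp)^T,\zeta)^T$, where $v_\perp\perp v$ and $\alpha(t_0)=1$.

Let $C(t)$ be the inverse of $Q(t)-\tilde\lambda(t)I$ on $v(t)^\perp$, extended by zero. The first block row of the eigenvalue equation gives $v_\perp=-\zeta Cw$, and the last row gives

$$\alpha\,w^Tv+\zeta\,(\pi-\tilde\lambda-w^TCw)=0 .$$

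The bracket does not vanish at $t_0$, since otherwise $(-(Cw)^T,1)^T$ would be a second eigenvector. Hence $\zeta$ changes sign. ☐

A tridiagonal matrix is called unreduced if all entries next to its diagonal are nonzero.

**LEMMA 3.2.** *Let $\alpha_1,\dots,\alpha_\ell$, $\ell\ge2$, be distinct real numbers, and let $\Phi\subset\mathbb R$ be finite. There is an unreduced symmetric tridiagonal matrix with these eigenvalues whose diagonal entries are distinct and lie outside $\Phi$.*

*Proof.* Let $D=\operatorname{diag}(\alpha_i)$. The Lanczos process for $D$ with starting vector $w\in(0,\infty)^\ell$ gives an unreduced tridiagonal matrix $J(w)$. It is orthogonally similar to $D$ and analytic in $w$.

For $w=(1,\varepsilon,\dots,\varepsilon^{\ell-1})^T$ and $\varepsilon\to0$, the direction of $\prod_{l<i}(D-\alpha_lI)w$ tends to $\pm e_i$. So the $i$th Krylov space tends to $\operatorname{span}\{e_1,\dots,e_i\}$, and $J_{ii}\to\alpha_i$. Permuting the entries of $w$, we obtain every ordering of the $\alpha_i$ as a limit of the diagonal.

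Hence none of the analytic functions $J_{ii}-J_{ll}$ ($i\ne l$) and $J_{ii}-\varphi$ ($\varphi\in\Phi$) vanishes identically. Their product is then nonzero somewhere in the connected set $(0,\infty)^\ell$. ☐

**THEOREM 3.3.** *Let $S=L^TL$ and $d(L)>0$. In a suitable orthonormal basis of $\mathbb R^n$ there is a symmetric matrix $P$ such that $P+tS$ has at least $d(L)$ distinct nodes.*

*Proof.* *Step 1: The basis.* Choose the basis so that

$$T:=-S=\operatorname{diag}(J_{n_1},\dots,J_2,J_1),$$

where $J_l$ is unreduced tridiagonal with eigenvalues $\{-s_i:\ n_i\ge l\}$. Let $r_l$ be the order of $J_l$. The first $a:=n_1-n_2$ blocks equal the scalar $-s_1$, and the others have order at least two. Applying Lemma 3.2 block by block, we arrange that the entries $T_{jj}$, $j>a$, are distinct and different from $-s_1$.

Let $T_j$ be the leading $j\times j$ submatrix of $T$, and put

$$\xi_j=T_{jj}/2,\qquad\tau_j=T_{j,j+1},\qquad K_j=\sum_{i<j,\ \tau_i\ne0}i .$$

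Then $K_{a+1}=0$. The indices $i<n$ with $\tau_i=0$ are the numbers $\sum_{l>l'}r_l$ for $1\le l'<n_1$. Their sum is $\sum_l(l-1)r_l=\sum_i\binom{n_i}2$. By (1.2),

$$K_n=d(L). \tag{3.2}$$

*Step 2: Reference matrices.* For $j=a+1,\dots,n$ we define $X_j$ with $X_j+X_j^T=T_j$, whose spectrum $\Lambda_j$ consists of $j$ distinct real numbers.

We have $T_{a+1}=-s_1I+\gamma e_{a+1}e_{a+1}^T$ with $\gamma\ne0$. Choose a unit vector $w\in\mathbb R^{a+1}$ such that the numbers $(-s_1+\gamma w_i^2)/2$ are distinct and differ from $\xi_{a+2},\dots,\xi_n$. For $a=0$ take $w=1$; for $a>0$ almost every $w$ will do. Let $W$ be orthogonal with $We_{a+1}=w$, and write $WT_{a+1}W^T=E+E^T$ with $E$ upper triangular. Then $X_{a+1}:=W^TEW$ has the above numbers as its eigenvalues.

Continue with

$$X_{j+1}=\begin{bmatrix}X_j^T&\tau_je_j\\0&\xi_{j+1}\end{bmatrix}\ \text{ if }\tau_j\ne0,\qquad X_{j+1}=\begin{bmatrix}X_j&0\\0&\xi_{j+1}\end{bmatrix}\ \text{ if }\tau_j=0 .$$

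In both cases $\Lambda_{j+1}=\Lambda_j\cup\{\xi_{j+1}\}$.

*Step 3: Induction.* We prove the following statement for $j=a+1,\dots,n$.

> For every $\eta>0$ there is a real matrix $X$ with $X+X^T=T_j$ and $\|X-X_j\|<\eta$ such that $Q_X$ has $K_j$ distinct nodes at distance less than $\eta$ from $\Lambda_j$.

For $j=a+1$ take $X=X_{a+1}$. Assume the statement for some $j<n$, and take such an $X$ with $\eta$ small. We construct $Y$ with $Y+Y^T=T_{j+1}$ and $K_{j+1}$ nodes of $Q_Y$, such that $Y\to X_{j+1}$ and the nodes approach $\Lambda_j$ as $\eta\to0$.

For $t\in\Lambda_j$, both $Q_{X_{j+1}}(t)$ and its leading $j\times j$ block are positive semidefinite with a one-dimensional kernel. By continuity, the eigenvalue hypotheses of Lemma 3.1 hold for $\tilde Q=Q_Y$ whenever $Y$ is close to $X_{j+1}$ and $t_0$ is close to $\Lambda_j$. Only the sign changes remain to be verified.

*Case 1: $\tau_j\ne0$.* We first arrange that no eigenvector of $X$ has last component zero. Let $\Omega$ be an unreduced skew-symmetric tridiagonal matrix. The polynomial

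$$\gamma\mapsto\det\big[e_j,\ (X+\gamma\Omega)^Te_j,\ \dots,\ ((X+\gamma\Omega)^T)^{j-1}e_j\big]$$

has leading coefficient $\det[e_j,\Omega^Te_j,\dots,(\Omega^T)^{j-1}e_j]\ne0$. Replace $X$ by $X+\gamma\Omega$, with a small $\gamma$ that is not a zero of this polynomial. This gives the desired property, keeps $X+X^T$, and preserves $K_j$ nodes by stability.

For small $\eta$, the matrix $X$ has $j$ distinct real eigenvalues. None of them is a node of $Q_X$, because at an eigenvalue the lowest eigenvector of $Q_X$ is an eigenvector of $X$. Put

$$Y=\begin{bmatrix}X^T&\tau_je_j\\0&\xi_{j+1}\end{bmatrix},\qquad\text{so that}\qquad Q_Y(t)=\begin{bmatrix}(X-tI)(X-tI)^T&\tau_j(X-tI)e_j\\ *&*\end{bmatrix}.$$

Let $t_0$ be one of the $K_j$ nodes or one of the $j$ eigenvalues. Near $t_0$ the matrices $Q_X(t)$ and $(X-tI)(X-tI)^T$ have the same simple smallest eigenvalue. Let $v(t)$ and $u(t)$ be their respective analytic unit eigenvectors. Then $(X-tI)^Tu=\sigma v$ with an analytic function $\sigma$, where $\sigma^2=\lambda_{\min}(Q_X(t))$. The function to be tested in Lemma 3.1 is

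$$\tau_j\,e_j^T(X-tI)^Tu(t)=\tau_j\,\sigma(t)\,e_j^Tv(t). \tag{3.3}$$

At a node, $\sigma\ne0$ and $e_j^Tv$ changes sign. At an eigenvalue, $e_j^Tv\ne0$ and $\sigma$ has a simple zero, because $\sigma^2$ equals $\det(X-tI)^2$ divided by the product of the other, positive, eigenvalues of $Q_X(t)$. Thus (3.3) changes sign at $K_j+j=K_{j+1}$ distinct points, and these are nodes of $Q_Y$.

*Case 2: $\tau_j=0$.* For small $\eta$ the vector $y=(X^T-\xi_{j+1}I)^{-1}e_j$ is defined. Put

$$Y=\begin{bmatrix}X&\varepsilon y\\-\varepsilon y^T&\xi_{j+1}\end{bmatrix},\qquad\text{so that}\qquad Q_Y(t)=\begin{bmatrix}Q_X(t)+\varepsilon^2yy^T&\varepsilon e_j\\ *&*\end{bmatrix}.$$

With $X$ fixed and $\varepsilon>0$ small enough, the leading block has $K_j$ nodes close to those of $Q_X$. By Lemma 3.1 they are nodes of $Q_Y$, and here $K_{j+1}=K_j$.

This completes the induction. For $j=n$ take $P=X^TX$ and use (3.1) and (3.2). ☐

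### 3.2. Extremal RTLS problems.

**THEOREM 3.4.** *Let $L$ be any matrix with $n$ columns and $d:=d(L)>0$, and let $m\ge n$. There is a nonempty open set of data $[A,b]\in\mathbb R^{m\times(n+1)}$, satisfying (A1)–(A3), for which $\mathcal D$ consists of exactly $d$ points $\delta_1,\dots,\delta_d$. For $\delta=\delta_i$ problem (2.1) has exactly two solutions, and both are limit points of $x_\delta$ as $\delta\to\delta_i$.*

*Proof.* Work in the basis of Theorem 3.3. Subtracting a multiple of $S$ from $P$ translates the nodes, so we may assume that they are positive. After a small perturbation of $P$ we may also assume that $\det[e_n,Pe_n,\dots,P^{n-1}e_n]\ne0$, since this is a nonzero polynomial on the symmetric matrices. Let $0<\theta_1<\dots<\theta_d$ be nodes.

Define $\mu$ and $\mu_\infty$ with $P$ in place of $A^TA$. Then $\mu(\theta_d)<\mu_\infty$. Otherwise a minimizer of the Rayleigh quotient of $P$ on $\mathcal N(L)$ would span $\mathcal V(\theta_d)$. It would then be an eigenvector of $P$ orthogonal to $e_n$, which we have excluded.

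Choose $\beta$ with $\mu(\theta_d)<\beta<\mu_\infty$, and put

$$M=\begin{bmatrix}P&c\\c^T&\beta\end{bmatrix},\qquad c=\varepsilon e_n,\quad\varepsilon>0 .$$

Each $\theta_i$ belongs to $\Theta$. As $\varepsilon\to0$,

$$z(\theta_i)\to0,\qquad\delta_i^2:=\frac{\psi(\theta_i)}{\theta_i}\to\frac{\beta-\mu(\theta_i)}{\theta_i}.$$

The limits on the right are positive and strictly decreasing in $i$. Fix $\varepsilon$ so small that

$$\delta_1>\dots>\delta_d\qquad\text{and}\qquad\|Lz(\theta_i)\|<\delta_i\quad(i=1,\dots,d). \tag{3.4}$$

Adding a multiple of the identity to $M$ affects none of these properties, so we may assume $\lambda_{\min}(M)=0$. Then $M=[A,b]^T[A,b]$ for some matrix $[A,b]$ with $m$ rows. Condition (A3), and with it (A1), holds by construction. Condition (A2) follows from $\sigma_{\min}([AF,b])^2\le\beta<\mu_\infty$.

By (3.4) and Lemma 2.3(b), all $\delta_i$ are exceptional. By Theorem 2.4(iv) there are no others. The same holds for all nearby data: (A1)–(A3) are open conditions, the sign changes of $c^Tv(\theta)$ for the lowest eigenvector $v(\theta)$ of $H(\theta)$ persist, and $z$ and $\psi$ are continuous in $\theta$ and the data where $\mu$ is simple. Theorem 2.4(ii) gives exactly two solutions for each $\delta_i$.

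It remains to prove the last assertion. Near $\theta_i$ let $v(\theta)$ be analytic and of unit length, and put $\chi(\theta)=c^Tv(\theta)$. For $\gamma\ne0$ and $\theta$ close to $\theta_i$ define

$$\lambda=\mu(\theta)-\chi(\theta)/\gamma,\qquad x=\gamma v(\theta)+x_\perp,$$

where $x_\perp\perp v(\theta)$ solves $(H(\theta)-\lambda I)x_\perp=c-\chi v$. Then $(H(\theta)-\lambda I)x=c$. With $\delta=\|Lx\|$, the vector $(x^T,-1)^T$ is an eigenvector of $B_\delta(\theta)$ for $\lambda$ exactly when

$$\theta\|Lx\|^2=\beta-\lambda-c^Tx. \tag{3.5}$$

At $\theta=\theta_i$ this reads $\|L(z+\gamma v)\|^2=\delta_i^2$. By (3.4) and $Lv\ne0$, it has two simple roots $\gamma_-<0<\gamma_+$, which give the two solutions for $\delta_i$. By the implicit function theorem they continue to solutions $\gamma_\pm(\theta)$ of (3.5).

On the side of $\theta_i$ where $\pm\chi>0$, the choice $\gamma=\gamma_\pm(\theta)$ gives $\lambda<\mu(\theta)$. By interlacing, $\lambda$ is then the simple smallest eigenvalue of $B_\delta(\theta)$, and $x=x_\delta$ by (2.9). As $\theta\to\theta_i$ from that side, $\delta\to\delta_i$ and $x_\delta\to z+\gamma_\pm v$. ☐

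Theorems 2.4 and 3.4 yield a converse to the existence result of [7].

**COROLLARY 3.5.** *Fix $L\neq0$ and $m\ge n$. The function $g_\delta$ has a root for all data satisfying (A1) and (A2) and all $\delta\in(0,\delta_{\max})$ if and only if $L^TL$ is a multiple of the identity.*

## 4. Examples.

**EXAMPLE 4.1.** Let

$$L=\begin{bmatrix}1&-1&0\\0&1&-1\end{bmatrix},\qquad M=\begin{bmatrix}17&4&6&0\\4&8&3&0\\6&3&24&1\\0&0&1&27\end{bmatrix},$$

and let $[A,b]$ be the upper triangular Cholesky factor of the positive definite matrix $M$. Here $d(L)=3$ and $c=e_3$. The determinant in (A3) equals $-54$. Condition (A2) holds because $\mathcal N(L)$ is one-dimensional and not orthogonal to $c$.

For the values in Table 4.1 one checks that $H(\theta)-\mu I=ww^T+\alpha e_3e_3^T$. So $\mu$ is the simple smallest eigenvalue, and its eigenvector is orthogonal to $c$.

TABLE 4.1. *The three exceptional parameters.*

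| $\theta$ | $\mu$ | $w^T$ | $\alpha$ | $z^T$ | $\lVert Lz\rVert^2$ | $\delta^2=\psi/\theta$ |
|---|---|---|---|---|---|---|
| 1 | 9 | $(3,1,2)$ | $12$ | $(-3,-1,5)/60$ | $1/90$ | $215/12$ |
| 6 | 19 | $(2,-1,3)$ | $2$ | $(-6,3,5)/10$ | $17/20$ | $5/4$ |
| 9 | 21 | $(5,-5,6)/\sqrt5$ | $24/5$ | $(-3,3,5)/24$ | $5/72$ | $139/216$ |

In each row $\omega\le\|Lz\|^2<\delta^2$. Hence these three values of $\delta$ are exceptional, and by Theorem 2.4(iv) no other value is.

**EXAMPLE 4.2.** Without (A3) the components of $\mathcal D$ need not be points. Take the data of [7, Example 2.8],

$$A=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\\\sqrt5\end{bmatrix},\qquad L=\begin{bmatrix}\sqrt2&0\\0&1\end{bmatrix},$$

for which $d(L)=1$. Then

$$\Theta=(0,\infty),\qquad\mu=1+\theta,\qquad\psi=5-\theta-1/\theta,\qquad\omega=2/\theta^2 .$$

Thus $\Theta^*=(\theta_-,\theta_+)$ with $\theta_\pm=(5\pm\sqrt{13})/2$. The function $\psi/\theta$ decreases on this interval, and so

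$$\mathcal D=(\sqrt2/\theta_+,\ \sqrt2/\theta_-)\approx(0.329,\ 2.028).$$

This single interval contains the value $\delta=\sqrt3$ considered in [7].

## 5. Conclusions.

Under the solvability conditions (A1) and (A2), the equation $g_\delta(\theta)=0$ has exactly one root, and the RTLS problem exactly one solution, for all $\delta\in(0,\|Lx_{TLS}\|)$ outside at most $d(L)$ points or intervals. This number depends only on the eigenvalue multiplicities of $L^TL$, and it cannot be lowered for any $L$. Among data that also satisfy (A3), it is the maximal number of discontinuities of the solution path $\delta\mapsto x_\delta$, and the maximum persists under small perturbations of the extremal data. These are worst-case statements. How many exceptional parameters occur for typical discretizations of ill-posed problems is not addressed here.
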